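\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Worst-Agent Accuracy of Distributed Convex Optimization on Grids:
Optimal Rates and the Critical Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ran, Li, Zheng, Li and Tang gave an agent-by-agent first-order condition for
convex problems with edge-based, local and globally coupling constraints,
together with a method that uses local step-sizes and has total squared
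residual $o(1/k)$. The constant in this rate grows with the network. We ask
whether the rate can be local too: how many communication rounds are needed
until every agent meets its own condition to accuracy $\eps$, however large
the network is? We answer this for $d$-dimensional grids, allowing arbitrary
messages and local computation. Up to logarithmic factors, the answer is
$\eps^{-3/2}$ for $d=2$ and $\eps^{-3}$ for $d=3$. For $d=4$ it is still
independent of the network size, but equals $\exp(\Theta(\eps^{-3/2}))$. For
$d\ge5$ no size-independent guarantee exists, and even a fixed accuracy takes
a number of rounds proportional to the diameter. The upper bounds need no
Lipschitz continuity or strong convexity. The lower bounds already hold for
smooth costs with edge-based equality constraints.
\end{abstract}

\section{Introduction}

Let $m$ agents occupy the vertices of a network
$\mathcal G=(\mathcal V,\mathcal E)$. We study the convex problem of
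\cite{Ran}:
\begin{subequations}\label{P}
\begin{align}
\text{minimize }\ &\textstyle\sum_i\big(f_i(x_i)+g_i(R_ix_i)\big)\\
\text{subject to }\ &B_{ij}x_i+B_{ji}x_j=b_{(i,j)},\quad (i,j)\in\mathcal E,\label{Pb}\\
&h_i(x_i)\le0,\quad i\in\mathcal V,\\
&\textstyle\sum_i(A_ix_i-a_i)=0,\quad \sum_iC_i(x_i)\le0 .
\end{align}
\end{subequations}
Ran et al.\ split its optimality system into one condition per agent and one
per edge. They solve this system by a fully distributed optimization algorithm
(FDOA), which extends the edge-based method of \cite{Latafat}. Both the
conditions and the step-sizes are local. The convergence guarantee is not: it
bounds the sum of all squared residuals in terms of the initial distance to a
solution, which is typically of order $\sqrt m$. An agent that wants its own
constraints and multipliers to be accurate can therefore deduce only a bound of
order $\sqrt{m/k}$ after $k$ iterations.

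Several lines of work bear on this issue. Anchoring and acceleration reduce the
residual of a monotone inclusion to $O(1/k)$ times the same distance
\cite{Diak,Kim}; see \cite{Nguyen} for fast methods over networks. On a grid of
dimension at least two, the resulting bound $\sqrt m/k$ is informative only
once $k$ has reached the order of the diameter. Size-independent locality is
known under strong convexity or second-order regularity
\cite{Reb,Brown,Shin,Emirov}, which \eqref{P} lacks. In distributed computing,
Kuhn, Moscibroda and Wattenhofer \cite{KMW} approximate the value of covering
and packing programs in $O(\eps^{-1}\log m)$ rounds by averaging solutions of
local programs. This is the closest precedent for the first step of our
algorithm. Balliu et al.\ \cite{Balliu} find a locally optimal labeling at every
node in polylogarithmic time, for problems with a local potential. The
communication lower bounds of \cite{Scaman,Yar} concern global measures of
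error.

These results leave the worst agent's residual in \eqref{P} undetermined.
First, averaging local solutions preserves feasibility but destroys
complementary slackness. Second, the errors made by averaging can be collected
from a large region and concentrated at one agent. Third, a lower bound cannot
merely hide data far away, because a tolerance of $\eps$ per edge absorbs any
bounded linear disagreement within $O(1/\eps)$ hops.

We determine the worst-agent complexity on grids of every dimension $d\ge2$.
The best accuracy that $k$ rounds guarantee on all $d$-dimensional grids is
\[
\begin{array}{c|c|c|c}
d=2&d=3&d=4&d\ge5\\ \hline
\rule{0pt}{2.7ex}\tilde\Theta(k^{-2/3})&\tilde\Theta(k^{-1/3})&
\Theta((\log k)^{-2/3})&\Theta(1)
\end{array}
\]
To our knowledge, neither the question nor this transition has been considered
in the literature. The contributions are as follows.
\begin{enumerate}
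\item We design an algorithm that glues local solutions along minimum cuts and
then corrects the result. For $d\le4$ its round count does not depend on $m$
(Theorem~\ref{upper}). The case $d=4$ rests on a pointwise estimate at a
critical exponent (Lemma~\ref{amp}).
\item We prove matching lower bounds for all algorithms, including randomized
ones (Theorem~\ref{lower}). One family of instances serves every dimension.
\item It follows that no choice of step-sizes, acceleration or restarts gives
FDOA a size-independent worst-agent residual $O(k^{-1/2})$ when $d\ge3$, or any
size-independent rate when $d\ge5$.
\end{enumerate}

\emph{Notations}: $\|\cdot\|$ is the Euclidean or operator norm. On $\Z^d$,
$|\cdot|$ is the $\ell^1$ norm, $v\sim v'$ means $|v-v'|=1$, $B(y,r)$ is a
closed ball, and $Q^r$ is the set of points within distance $r$ of $Q$. For
nonnegative weights, $\gamma(S)=\sum_{v\in S}\gamma_v$. We put
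$t_+=\max\{t,0\}$ and $\clip(t)=\min\{t_+,1\}$. Positive constants $c,C$, and
those in $O(\cdot)$, depend only on $d$. The symbol $\tilde\Theta$ hides
logarithmic factors.

\emph{Organization}: Section~\ref{sec2} states the question and the algorithm.
Section~\ref{sec3} gives the upper and lower bounds, Section~\ref{sec4}
interprets them, and Section~\ref{sec5} concludes. The lemmas are proved in the
Appendix.

\section{Problem Development and Algorithm Design}\label{sec2}

Throughout, $\mathcal G$ is the nearest-neighbor grid on $\{0,\dots,N-1\}^d$,
with $d\ge2$ and $m=N^d$.

\subsection{Local First-order Condition}

Agent $i$ holds $\psi_i=(x_i,w_i,u_i,s_i)$, and edge $e=(i,j)$ holds
$\psi_e=(\lambda_e,z_e)$. Put $\mathcal C_i(x)=(A_ix-a_i,C_i(x))$ and
\begin{align*}
\mathcal L_i={}&f_i(x_i)+\ip{R_ix_i}{w_i}-g_i^\star(w_i)\\
&+\ip{u_i}{h_i(x_i)}+\ip{s_i}{\mathcal C_i(x_i)},
\end{align*}
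where $u_i$ and the inequality part of $s_i$ are restricted to be nonnegative.
Let $\cM_i=(\partial_{x_i}\mathcal L_i,
\partial_{(w_i,u_i,s_i)}(-\mathcal L_i))$, and let $\cM_e$ be the constant map
$(b_e,0)$. With $E_{ij}=-E_{ji}=I$ for $i$ lexicographically before $j$, define
\begin{align*}
(\cJ\psi)_i&=\textstyle\big(\sum_jB_{ij}^{\rm T}\lambda_{(i,j)},\,0,\,0,\,
\sum_jE_{ij}z_{(i,j)}\big),\\
(\cJ\psi)_e&=-\big(B_{ij}x_i+B_{ji}x_j,\ E_{ij}s_i+E_{ji}s_j\big).
\end{align*}
The residual at an agent or edge $v$ is
\[
\res_v(\psi)=\dist\big(0,\ \cM_v\psi_v+(\cJ\psi)_v\big).
\]
The system $\res_v(\psi)=0$ for all $v$ is the condition of
\cite[Lemma~1]{Ran}, with the two copies of each edge multiplier identified.
The copies must agree for the residual in \cite{Ran} to be finite, and its
blocks then equal ours up to a factor $\sqrt2$. Call $\psi$ an
\emph{$\eps$-point} if $\max_v\res_v(\psi)\le\eps$.

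\begin{assumption}\label{ass}
(i) Each $f_i$ and each component of $h_i$ and $C_i$ is finite and convex, and
$g_i$ is proper, closed and convex. (ii) $\|B_{ij}\|\le1$ for all $i,j$.
(iii) There is a $0$-point $\psi^*$ with $\|\psi_v^*\|\le1$ for all $v$.
\end{assumption}

Items (ii) and (iii) fix the scale of the problem locally, which any
size-independent statement requires. The dimensions of the variables are
arbitrary. By (i), each $\cM_v$ is maximally monotone, being constant or the
subdifferential of a closed proper saddle function \cite{Rock}.

We use the standard LOCAL model \cite{Linial}. Each agent knows $d$, $N$,
$\eps$, its position, its own data and the data of its edges. In a $k$-round
algorithm, its output is an arbitrary function of the data within $k$ hops. An
edge variable is output by the first endpoint. Let $\mathsf R_d(N,\eps)$ be the
least $k$ for which a deterministic algorithm returns an $\eps$-point on every
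instance satisfying Assumption~\ref{ass}. Gathering all data shows that
$\mathsf R_d(N,\eps)\le dN$.

It is convenient to place agent $i$ at $2i\in\Z^d$ and edge $(i,j)$ at $i+j$,
and to attach the zero space to all other points. Then $\cJ$ is skew-symmetric,
its blocks satisfy $\|\cJ_{vv'}\|\le1$, and $\cJ_{vv'}=0$ unless $v\sim v'$.

\subsection{Distributed Algorithm Design}

Fix integers $\ell\ge H\ge6$, with $\ell$ even. Tile $\Z^d$ by cubes $Q$ of
side $4\ell$. Color the tiles with $2^d$ ordered colors according to the parity
of their positions, so that tiles of one color are more than $4\ell$ apart. All
choices below are made by fixed rules from the data involved.

\emph{Local solutions.} For each tile choose $\psi^Q$ on $Q^{3\ell+1}$ with
\begin{equation}\label{loc}
\|\psi^Q_v\|\le1,\qquad
\nu^Q_v:=-(\cJ\psi^Q)_v\in\cM_v\psi^Q_v\ \ (v\in Q^{3\ell}).
\end{equation}
A choice exists because the restriction of $\psi^*$ qualifies. The disagreement
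of two tiles at $v$ is
\[
p_v^{QQ'}=\ip{\nu_v^Q-\nu_v^{Q'}}{\psi_v^Q-\psi_v^{Q'}}\ge0 .
\]
For $v\in Q^\ell$ let $P^Q_v$ be the sum of $p_v^{QQ'}$ over tiles $Q'$ with
$v\in Q'^{\,\ell}$. Elsewhere let $P^Q_v=0$.

\emph{Minimum cuts.} Call $\theta:\Z^d\to\{0,\frac1H,\dots,1\}$ admissible for
$Q$ if it is $\frac1H$-Lipschitz, equals $1$ on $Q$, and vanishes outside
$Q^\ell$. There are finitely many such functions, and at least one. Choose an
admissible $\theta_Q$ that minimizes
\begin{equation}\label{cut}
P^Q\big(\{v:0<\theta(v)<1\}\big).
\end{equation}

\emph{Gluing.} Put $\phi_Q=\theta_Q\prod_{Q'}(1-\theta_{Q'})$, the product
running over tiles of earlier color. These weights sum to one. Define
\begin{equation}\label{glue}
\bar\psi_v=\sum_Q\phi_Q(v)\psi_v^Q,\qquad
\bar\nu_v=\sum_Q\phi_Q(v)\nu_v^Q .
\end{equation}

\begin{lemma}\label{gluing}
Under Assumption~\ref{ass} there are $\gamma_v\ge0$ and a constant $C_1\ge1$
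such that, with $\Gamma=C_1H$:

(i) $\|\bar\nu_v+(\cJ\bar\psi)_v\|\le C_1/H$ for all $v$;

(ii) $\ip{\nu-\bar\nu_v}{\psi-\bar\psi_v}\ge-\gamma_v$ whenever
$\nu\in\cM_v\psi$;

(iii) $\gamma\big(B(o,\ell)\cap B(y,r)\big)\le\Gamma r^{d-2}$ for all
$o,y\in\Z^d$ and $r\ge1$.
\end{lemma}
\begin{proof}See Appendix~\ref{A1}.\end{proof}

The glued point satisfies the linear part of the system accurately, but
$\bar\nu_v$ need not belong to $\cM_v\bar\psi_v$. Item (iii) says that the
defects $\gamma_v$ are no denser than a set of codimension two.

\emph{Correction.} Let $d\le4$ and set
\[
H=\lceil 2C_1/\eps\rceil,\quad \eta=\frac{\eps}{4d+4},\quad
\eta'=\frac{\eta}{\log(1+\Lambda)},
\]
where $\Lambda=2+\Gamma\ell^{d-2}/\eta$ for $d\le3$, and
$\Lambda=\exp(C_2\sqrt\Gamma/\eta)$ for $d=4$, with $C_2\ge1$ from
Lemma~\ref{amp}. Let $G(\delta)=\log(1+\|\delta\|)\,\delta/\|\delta\|$ and
$G(0)=0$. For each center $o$, let $\delta=\delta^o$ vanish outside $B(o,\ell)$
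and satisfy, for $v\in B(o,\ell)$,
\begin{equation}\label{corr}
\bar\nu_v\in\cM_v(\bar\psi_v+\delta_v)+(\cJ\delta)_v
+\eta\,\partial\|\delta_v\|+\eta'G(\delta_v).
\end{equation}
The right side is maximally monotone in $\delta$, since all terms but the first
have full domain. It is strictly monotone because of $G$. By
Lemma~\ref{gluing}(ii) it is coercive, hence surjective \cite[Ch.~21]{BC}. So
$\delta^o$ exists and is unique.

\begin{algorithm}
\caption{Cut, glue and correct (at node $v$)}\label{alg}
\begin{algorithmic}[1]
\STATE Gather the data within distance $C\ell$ of $v$.
\STATE For all nearby tiles, choose $\psi^Q$ by \eqref{loc} and $\theta_Q$ by
minimizing \eqref{cut}.
\STATE Form $\bar\psi$ and $\bar\nu$ on $B(v,\ell)$ by \eqref{glue}.
\STATE Solve \eqref{corr} with $o=v$, and output
$\psi_v=\bar\psi_v+\delta^v_v$.
\end{algorithmic}
\end{algorithm}

Each quantity depends on the previous ones within distance $O(\ell)$. The
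algorithm therefore takes $O(\ell)$ rounds, and different nodes compute the
same values of $\bar\psi$ and $\bar\nu$.

\section{Convergence Analysis}\label{sec3}

\subsection{Upper Bounds}

Take the inner product of \eqref{corr} with $\delta_v$ and apply
Lemma~\ref{gluing}(ii). With $a_v=\|\delta_v\|$ and
$F_{vv'}=-\ip{\cJ_{vv'}\delta_{v'}}{\delta_v}$, this gives
\begin{equation}\label{energy}
\begin{gathered}
\eta a_v\le\gamma_v+\textstyle\sum_{v'\sim v}F_{vv'},\\
F_{vv'}=-F_{v'v},\qquad |F_{vv'}|\le a_va_{v'} .
\end{gathered}
\end{equation}
These relations hold on all of $\Z^d$ if $\gamma$ is set to zero outside
$B(o,\ell)$.

\begin{lemma}\label{amp}
Let $0<\eta\le1\le\Gamma$, and let $a,\gamma\ge0$ be finitely supported and
satisfy \eqref{energy}. Then $\eta\sum_va_v\le\sum_v\gamma_v$. If also
$\gamma(B(y,r))\le\Gamma r^2$ for all $y$ and $r\ge1$, then
\[
\max\nolimits_va_v\le\exp(C_2\sqrt\Gamma/\eta),
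\]
where $C_2$ depends only on $d$.
\end{lemma}
\begin{proof}See Appendix~\ref{A2}.\end{proof}

By Lemmas~\ref{gluing}(iii) and~\ref{amp},
\begin{equation}\label{bounds}
\sum_v\|\delta^o_v\|\le\Lambda\ \ (d\le3),\qquad
\max_v\|\delta^o_v\|\le\Lambda\ \ (d\le4).
\end{equation}
For $d=4$ the bound does not depend on $\ell$. The next lemma shows that
neighboring nodes compute nearly the same correction.

\begin{lemma}\label{locality}
Let $S=2\Lambda$ for $d\le3$ and $S=\Lambda\ell$ for $d=4$. For $o\sim o'$,
\begin{equation}\label{decay}
\|\delta^o_o-\delta^{o'}_o\|^2\le C\Lambda^3\ell^d
\exp\Big(-\frac{\eta'\ell^2}{8d(\ell+S)}\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{A3}.\end{proof}

\begin{theorem}\label{upper}
There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and every $N$,
\[
\mathsf R_d(N,\eps)\le
\begin{cases}
C\eps^{-3/2}\log(1/\eps),&d=2,\\
C\eps^{-3}\log^2(1/\eps),&d=3,\\
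\exp(C\eps^{-3/2}),&d=4.
\end{cases}
\]
\end{theorem}
\begin{proof}
We choose $\ell$ so that the right side of \eqref{decay} is at most $\eta^2$.
For $d\le3$, take the least even
$\ell\ge K(\eps^{-3}\log^2\frac1\eps)^{1/(4-d)}$, with $K\ge1$ a constant. For
small $\eps$, both $\log\Lambda$ and $\log\ell$ are $O(\log\frac1\eps)$, and
$S=O(\ell^{d-2}\eps^{-2})$. The exponent in \eqref{decay} has magnitude at least
\[
\frac{c\,\eps}{\log(1/\eps)}\min\{\ell,\ \eps^2\ell^{4-d}\}
\ge cK\log\frac1\eps ,
\]
which suffices when $K$ is large. For $d=4$, take the least even
$\ell\ge(\Lambda/\eta)^3$. The exponent has magnitude at least $c\Lambda/\eta$,
which suffices for small $\eps$. Here $\sqrt\Gamma/\eta=O(\eps^{-3/2})$, so
$\ell\le\exp(C\eps^{-3/2})$. In both cases $\ell\ge H$.

Let $\psi$ be the output. By \eqref{corr} with $o=v$, by \eqref{bounds} and by
the choice of $\eta'$, the set $\cM_v\psi_v$ has an element within $2\eta$ of
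$\bar\nu_v-(\cJ\delta^v)_v$. Hence
\begin{align*}
\res_v(\psi)&\le\|\bar\nu_v+(\cJ\bar\psi)_v\|+2\eta
+\sum_{v'\sim v}\|\delta^{v'}_{v'}-\delta^v_{v'}\|\\
&\le\eps/2+(2+2d)\eta=\eps.\qedhere
\end{align*}
\end{proof}

\subsection{Lower Bounds}

The hard instances use only the costs $f_i$ and the constraints \eqref{Pb}. In
this case, an $\eps$-point has edge violations at most $\eps$ and satisfies
$\|\nabla f_i(x_i)+\sum_jB_{ij}^{\rm T}\lambda_{(i,j)}\|\le\eps$ for all $i$.

A \emph{wire} of length $k$ from a vector $\xi_0$ to a vector $\xi_k$ runs along
a simple path of $k$ edges. Each interior agent gets a new variable $\xi_p$ of
zero cost, and the $p$-th edge gets the constraint $\xi_{p-1}-\xi_p=0$, with
multiplier $y_p$. Wires that share an agent or edge use separate coordinates.
At an $\eps$-point,
\begin{equation}\label{wire}
\|\xi_0-\xi_k\|\le k\eps,\qquad\|y_1-y_k\|\le(k-1)\eps .
\end{equation}

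Let $D=d-1$ and $n=2^L$, with $2n+1\le N$. Call the last coordinate the height.
The \emph{sites} are the agents $z\in\mathcal Z=\{0,\dots,n-1\}^D$ at height
zero. For $\sigma\in\{-1,1\}$ and $\tau\in\{0,1\}$, the instance
$I_{\sigma,\tau}$ is built as follows.

\begin{enumerate}
\item Site $z$ has scalar variables $t_z,X_z$ with cost $f(t_z,X_z)$, where
\[
f(t,X)=\tfrac12(X+t)_+^2+\tfrac12(X-t)_+^2-X .
\]
Neighboring sites have the constraint $t_z-t_{z'}=0$.
\item If $z_1<n/4$, the edge above $z$ has the constraint $t_z=\sigma$.
Otherwise a vertical wire of length $n$ joins $t_z$ to a new variable $\xi$ of
cost $-\sigma\xi$.
\item Each dyadic cube $Q\subseteq\mathcal Z$ of side $2^j$, $1\le j\le L$, has a
variable $X_Q\in\R^Q$ of zero cost. It is held at height $j$ above the smallest
corner of $Q$. Sites count as cubes of side one. For each child $Q'$ of $Q$, a
wire joins $X_{Q'}$ to the block of $X_Q$ indexed by $Q'$. It follows a shortest
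path at height $j-1$ and then takes one step up.
\item A vertical wire of length $n$ joins $X_{\mathcal Z}$ to a new variable
$\xi$ of cost $\frac\tau2\|\xi\|^2$.
\end{enumerate}
Unused agents get a scalar variable of zero cost.

On each edge, a scalar variable occurs in at most one row, and a row contains at
most one variable of each endpoint, with coefficient $\pm1$. Thus
$\|B_{ij}\|\le1$. Since $\nabla f(\sigma,0)=(\sigma,0)$, we obtain a $0$-point
by giving every $t_z$ and every variable in item~2 the value $\sigma$, every
multiplier in item~2 the value $-\sigma$, and everything else the value zero.
Each block has at most one nonzero entry, so Assumption~\ref{ass} holds.

The first lemma shows that an algorithm which cannot see $\tau$ must keep the
sites with small $|t_z|$ sparse across scales.

\begin{lemma}\label{sparse}
Let $\eps\le1/4$. Suppose that $\eps$-points of $I_{\sigma,0}$ and
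$I_{\sigma,1}$ have the same $X_{\mathcal Z}$ and the same first multiplier on
the wire of item~4. Then, for the first point, there are
$e_1,\dots,e_L:\mathcal Z\to[0,\infty)$ such that
\begin{equation}\label{sp}
\begin{aligned}
\textstyle\sum_je_j(z)&\ge1&&\text{if }|t_z|\le1/2,\\
\textstyle\sum_{z\in Q}e_j(z)^2&\le C\eps^24^j&&
\text{for dyadic $Q$ of side }2^j .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{A4}.\end{proof}

The second lemma shows that so sparse a set cannot separate the two signs of
$t$.

\begin{lemma}\label{phase}
There are $c_0,\eps_0>0$ with the following property. Let $\eps\le\eps_0$,
$n\ge128/\eps$, and
\begin{equation}\label{cond}
\eps^{3/2}\textstyle\sum_{j=0}^L2^{j(4-d)/2}\le c_0 .
\end{equation}
Then there is a function $\mathcal F$ of $(t_z)_{z_1\ge n/2}$ that has the sign
$\sigma\in\{-1,1\}$ whenever \eqref{sp} holds, $|t_z-t_{z'}|\le\eps$ for
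neighboring sites, and $|t_z-\sigma|\le\eps$ for $z_1<n/4$.
\end{lemma}
\begin{proof}See Appendix~\ref{A5}.\end{proof}

\begin{theorem}\label{lower}
There are $\eps_0,N_0>0$, depending only on $d$, such that for
$0<\eps\le\eps_0$ and $N\ge N_0$,
\[
\mathsf R_d(N,\eps)\ge
\begin{cases}
c\min\{N,\ \eps^{-3/(4-d)}\},&d=2,3,\\
c\min\{N,\ \exp(c\eps^{-3/2})\},&d=4,\\
cN,&d\ge5.
\end{cases}
\]
The same bounds hold for algorithms with shared randomness that succeed with
probability greater than $3/4$.
\end{theorem}
\begin{proof}
Suppose first that $N\ge1024/\eps$. Let $n$ be the largest power of two that
satisfies $2n+1\le N$ and \eqref{cond}. For small $\eps$ we have
$n\ge128/\eps$, and $n/8$ is at least the stated bound.

Assume that an algorithm with $k\le n/8$ rounds succeeds on all four instances
$I_{\sigma,\tau}$. For a randomized algorithm, a union bound provides a seed for
which this happens. The agent that holds $X_{\mathcal Z}$ is $n$ hops from the
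only datum depending on $\tau$. Lemmas~\ref{sparse} and~\ref{phase} therefore
apply, and $\mathcal F$ has sign $\sigma$ on the output for $I_{\sigma,0}$. But
sites with $z_1\ge n/2$ are at least $n/4$ hops from all data depending on
$\sigma$. So $\mathcal F$ takes the same value for both signs, a contradiction.

If $N<1024/\eps$, apply the first case at the weaker accuracy $1024/N$, which is
at most $\eps_0$ for $N\ge N_0$. This gives the bound $cN$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower}, solved for $\eps$, give the table in the
Introduction.

\section{Discussions}\label{sec4}

\emph{1) The origin of dimension four}: The following picture motivates the
proofs. Two bounded local solutions can disagree on a set of codimension one,
and a minimum cut meets that set in codimension two. In \eqref{energy}, the
defects act as sources of a flow, and carrying a flow $F$ over one edge
dissipates at least about $\eta\sqrt{|F|}$. This is branched transport with
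exponent $1/2$, in which sources of dimension two are the borderline case for
being collected at a point \cite{Xia,BCM}. Hence the transition occurs at
$d-2=2$. There, each doubling of the length scale loses a fraction
$\eta/\sqrt\Gamma\asymp\eps^{3/2}$ of the flow, which accounts for the exponent
in both theorems.

\emph{2) Consequences for FDOA}: One iteration of FDOA takes a bounded number of
rounds, whatever its step-sizes and inner tolerances. Theorem~\ref{lower}
therefore applies to it and to every variant that communicates along
$\mathcal G$. For $d\ge3$, the bound $O(k^{-1/2})$ on the total residual has no
size-independent counterpart for individual agents. For $d=2$,
Theorem~\ref{upper} shows that the faster rate $\tilde\Theta(k^{-2/3})$ is
attainable.

\emph{3) The role of nonlinearity}: Suppose that every $\cM_v$ has a convex
graph, as it does for quadratic costs with equality constraints. Then
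$\bar\nu_v\in\cM_v\bar\psi_v$. By Lemma~\ref{gluing}(i) with $\ell=O(H)$, the
glued point is an $\eps$-point after $O(1/\eps)$ rounds in every dimension.
The piecewise quadratic costs of $I_{\sigma,\tau}$, which have Lipschitz
gradients, are already enough to produce the transition.

\emph{4) Scope of the model}: The theorems measure communication rounds only.
Algorithm~\ref{alg} sends large messages, and \eqref{loc} is in general a
nonconvex feasibility problem, so we make no claim of computational efficiency.
The lower bounds hold a fortiori for restricted algorithms. They use local
variables whose dimension grows with $n$, as \eqref{P} permits.

\section{Conclusion}\label{sec5}

On grids, the local first-order condition for \eqref{P} can be met at every
agent in a size-independent number of rounds exactly when the dimension is at
most four. The cost is polynomial in $1/\eps$ below four and exponential in
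$\eps^{-3/2}$ at four. It remains open whether the logarithmic factors for
$d=2,3$ can be removed, and whether a proximal iteration with short messages
attains the same rates.

\appendices
\section{Proof of Lemma~\ref{gluing}}\label{A1}

For $v\sim v'$, only $O(1)$ of the functions $\theta_Q$ are nonzero at $v$ or
$v'$. Hence $\sum_Q|\phi_Q(v)-\phi_Q(v')|\le C/H$. Item (i) follows from
\[
\bar\nu_v+(\cJ\bar\psi)_v=\sum_{v'\sim v}\cJ_{vv'}
\sum_Q\big(\phi_Q(v')-\phi_Q(v)\big)\psi^Q_{v'} .
\]

Let $\gamma_v=\sum_{\{Q,Q'\}}\phi_Q(v)\phi_{Q'}(v)p_v^{QQ'}$, summed over
unordered pairs. For $\nu\in\cM_v\psi$, monotonicity gives
\[
0\le\sum_Q\phi_Q(v)\ip{\nu-\nu_v^Q}{\psi-\psi_v^Q}
=\ip{\nu-\bar\nu_v}{\psi-\bar\psi_v}+\gamma_v .
\]
This proves (ii). The identity is the transportation formula of \cite{BSS}.

For (iii), put $\mu^Q_v=P^Q_v$ if $0<\theta_Q(v)<1$, and $\mu^Q_v=0$ otherwise.
If $\phi_Q(v)\phi_{Q'}(v)>0$ and $Q$ has the earlier color, then
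$0<\theta_Q(v)<1$ and $v\in Q'^{\,\ell}$. Thus $\gamma_v\le\sum_Q\mu_v^Q$.

Let $1\le r\le\ell$. If $B=B(y,r)$ meets $Q^\ell$ and $Q'^{\,\ell}$, then it lies
in $Q^{3\ell}\cap Q'^{\,3\ell}$. With $e=\psi^Q-\psi^{Q'}$, skew-symmetry
cancels the interior terms:
\[
\sum_{v\in B}p_v^{QQ'}
=-\sum_{v\in B,\,v'\notin B}\ip{\cJ_{vv'}e_{v'}}{e_v}\le Cr^{d-1}.
\]
Only $O(1)$ tiles are involved, so
\begin{equation}\label{flux}
P^Q(B(y,r))\le Cr^{d-1}.
\end{equation}

We claim that $\mu^Q(B(y,r))\le CHr^{d-2}$ for integers $1\le r\le\ell/6$. For
$r\le H$ this follows from \eqref{flux}. For $r>H$ we use the comparison
argument that bounds the density of minimal surfaces \cite{Giusti}. Consider
the shells $\{t<|v-y|<t+H\}$ for $t=r,r+H,\dots$ with $t+H\le3r$. They are
disjoint, and there are at least $r/H$ of them. By \eqref{flux}, one of them,
$\Sigma$, has $P^Q(\Sigma)\le CHr^{d-2}$. For its inner radius $t$, put
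$\chi(v)=\clip((|v-y|-t)/H)$.

If $B(y,3r)$ misses $Q$, let $\theta=\min\{\theta_Q,\chi\}$. Otherwise
$B(y,3r)\subseteq Q^\ell$, and we let $\theta=\max\{\theta_Q,1-\chi\}$. In both
cases $\theta$ is admissible, takes only the values $0$ and $1$ on $B(y,t)$, and
equals $\theta_Q$ where $|v-y|\ge t+H$. Minimality in \eqref{cut} gives
$\mu^Q(B(y,r))\le P^Q(\Sigma)$, as claimed.

Summing over $O(1)$ tiles proves (iii) for $r\le\ell/6$. For larger $r$, cover
$B(o,\ell)$ by $O(1)$ balls of radius $\lfloor\ell/6\rfloor$ and use $d\ge2$.
\qed

\section{Proof of Lemma~\ref{amp}}\label{A2}

The first claim follows by summing \eqref{energy}. For the second we use a
weight adapted to the solution, in the spirit of Agmon's metric \cite{Agmon}
and the landscape function of branched transport \cite{Sant}.

Fix $o\in\Z^d$. Put $\kappa=\eta/(4d)$, $b_v=\max\{a_v,\kappa\}$ and
$\omega_v=\kappa/b_v\in(0,1]$. Let $\rho(v)$ be the minimum of
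$\sum_{i<k}\omega_{y_i}$ over lattice paths $v=y_0,\dots,y_k=o$. It is attained
by a simple path, since $\omega$ is bounded away from zero. Let
$\zeta_v=e^{-\rho(v)}$ and $X=\sum_v\zeta_va_v$, so that $a_o\le X$.

\emph{Step 1.} If $v\sim v'$ and $\zeta_{v'}\ge\zeta_v$, then
$\zeta_{v'}-\zeta_v\le\zeta_{v'}\omega_v$. Hence
$|\zeta_{v'}-\zeta_v|\,|F_{vv'}|\le\kappa\zeta_{v'}a_{v'}$. Multiply
\eqref{energy} by $\zeta_v$ and sum. The flow terms contribute at most
$2d\kappa X=\eta X/2$, so
\begin{equation}\label{s1}
\textstyle\frac\eta2X\le\sum_v\zeta_v\gamma_v .
\end{equation}

\emph{Step 2.} Follow an optimal path from $v$ to the first point $y$ with $y=o$
or $a_y\ge\kappa$. All earlier points have $\omega=1$, so
$\zeta_v\le e^{-|v-y|}\zeta_y$. Summing over $v$ gives
$\sum_v\zeta_v\le C(1+X/\kappa)$, and therefore
\begin{equation}\label{s2}
\textstyle\sum_v\zeta_vb_v\le C(1+X).
\end{equation}

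\emph{Step 3.} Let $K\ge1$ and $n=\lceil12K/\kappa\rceil$. Take $x$ with
$|x-o|\ge2^n$ and an optimal path $x=y_0,y_1,\dots$ to $o$. With
$u_i=\sum_{j<i}\omega_{y_j}$, we have $\zeta_x=\zeta_{y_i}e^{-u_i}$. Since
$1-e^{-\omega/2}\ge\omega/3$ on $[0,1]$, telescoping gives
\[
\textstyle\sum_i\omega_{y_i}e^{-u_i/2}\le3 .
\]
For $r\in\{1,2,4,\dots,2^{n-1}\}$, call an index $i\in[r,2r)$ \emph{thin} if
$b_{y_i}<Kre^{-u_i/2}$. A thin index contributes more than $\kappa/(Kr)$ to the
last sum. So at most $6K/\kappa\le n/2$ values of $r$ have $r/2$ or more thin
indices. If $i$ is not thin, then $y=y_i$ satisfies
\begin{equation}\label{thick}
|x-y|\le2r,\qquad\zeta_x\le\zeta_y\min\{1,(b_y/(Kr))^2\}.
\end{equation}
It follows that
\[
\frac n2\le\sum_r\frac2r\,\#\{y:\ \eqref{thick}\text{ holds}\}.
\]
Multiply by $\zeta_x\gamma_x$, sum over $x$, and use
$\gamma(B(y,2r))\le4\Gamma r^2$:
\begin{align*}
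\frac n2\sum_{|x-o|\ge2^n}\zeta_x\gamma_x
&\le8\Gamma\sum_y\zeta_y\sum_rr\min\Big\{1,\frac{b_y^2}{K^2r^2}\Big\}\\
&\le\frac{32\Gamma}{K}\sum_y\zeta_yb_y .
\end{align*}
By \eqref{s2}, the sum over $|x-o|\ge2^n$ is at most
$C\eta\Gamma K^{-2}(1+X)$. Choose $K$ to be a large constant times
$\sqrt\Gamma$, so that this is at most $\eta(1+X)/4$. The points with
$|x-o|<2^n$ contribute at most $\Gamma4^n$. Now \eqref{s1} yields
$X\le1+4^{n+1}\Gamma/\eta$. Since $n=O(\sqrt\Gamma/\eta)$ and $o$ was
arbitrary, the claim follows. \qed

\section{Proof of Lemma~\ref{locality}}\label{A3}

The Jacobian of $G$ at a point of norm $a$ has eigenvalues $1/(1+a)$ and
$\log(1+a)/a\ge1/(1+a)$. Thus $G$ is $1/(1+a)$-strongly monotone on the ball of
radius $a$.

Let $e=\delta^o-\delta^{o'}$. On the sphere $\{|v-o|=t\}$, let $E_t$ be the sum
of $\|e_v\|^2$, and let $\alpha_t$ be the largest of the norms $\|\delta^o_v\|$
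and $\|\delta^{o'}_v\|$. By \eqref{bounds}, $\alpha_t\le\Lambda$ and
$\sum_{t=1}^\ell\alpha_t\le S$. Put
\[
W_t=\sum_{r=0}^t\frac{\eta'E_r}{1+\alpha_r}.
\]
Both corrections satisfy \eqref{corr} on $B(o,\ell-1)$. Subtract the two
inclusions, take the inner product with $e_v$, and sum over $B(o,t)$ for
$t<\ell$. By skew-symmetry, only boundary terms of $\cJ$ remain, so
$W_t\le d(E_t+E_{t+1})$.

Taking $t=2j-1$ for $1\le j\le\ell/2$ gives $W_{2j}\ge(1+\kappa_j)W_{2j-2}$,
where
\[
\kappa_j=\frac{\eta'}{d\,(1+\max\{\alpha_{2j-1},\alpha_{2j}\})}\le1 .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_j\log(1+\kappa_j)\ge\frac12\sum_j\kappa_j
\ge\frac{\eta'\ell^2}{8d(\ell+S)} .
\]
Finally, $W_0\ge\eta'\|e_o\|^2/(1+\Lambda)$ and
$W_\ell\le C\eta'\Lambda^2\ell^d$. These bounds give \eqref{decay}. \qed

\section{Proof of Lemma~\ref{sparse}}\label{A4}

Let $Y_Q\in\R^Q$ be the first multiplier on the wire leaving $X_Q$. Stationarity
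at the far end of the wire in item~4 reads $\|\tau\xi-y_n\|\le\eps$. With
\eqref{wire}, the case $\tau=0$ gives $\|Y_{\mathcal Z}\|\le n\eps$, and the case
$\tau=1$ gives $\|X_{\mathcal Z}-Y_{\mathcal Z}\|\le2n\eps$. Hence
$\|X_{\mathcal Z}\|+\|Y_{\mathcal Z}\|\le4n\eps$.

Let $X^j,Y^j\in\R^{\mathcal Z}$ be the concatenations of $X_Q,Y_Q$ over cubes of
side $2^j$. The wires entering such a cube have length at most $D2^{j-1}+1$.
Stationarity in $X_Q$ says that $Y_Q$ is within $\eps$ of the concatenation of
their last multipliers. So, by \eqref{wire}, the restrictions of $X^j-X^{j-1}$
and $Y^j-Y^{j-1}$ to $Q$ have norm at most $C\eps2^j$.

Define $e_j=8(|X^j-X^{j-1}|+|Y^j-Y^{j-1}|)$ coordinatewise, and add
$8(|X^L|+|Y^L|)$ to $e_L$. The second line of \eqref{sp} holds, and
$\sum_je_j(z)\ge8(|X_z|+|Y_z|)$. Stationarity in $X_z$ reads
\[
|(X_z+t_z)_++(X_z-t_z)_+-1+Y_z|\le\eps .
\]
This implies $2|X_z|+|Y_z|\ge1-|t_z|-\eps$, which is at least $1/4$ when
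$|t_z|\le1/2$. The first line of \eqref{sp} follows. \qed

\section{Proof of Lemma~\ref{phase}}\label{A5}

We alternate averaging and sharpening, as in threshold dynamics \cite{MBO}, at
doubling scales. The sharpening is tuned so that the gradient bound loses only
a factor close to one at each scale.

\emph{Step 1: Setup.} Extend $t$ and the $e_j$ to $\Z^D$ by repeated reflection
in the faces of $[-\frac12,n-\frac12]^D$. This preserves \eqref{sp} and the bound
on neighbors. Extend $t$ to $\R^D$ by multilinear interpolation, and put
$e_j(x)=e_j(\lfloor x\rfloor)$. For small $\eps$, $|t(x)|<1/4$ implies
$\sum_je_j(x)\ge1$.

Let $r_j=2^j$. Choose $j_0$ with $1/\eps\le r_{j_0}<2/\eps$, and let
$J=L-6\ge j_0$. Replace $e_{j_0}$ by $e_1+\dots+e_{j_0}$ and discard the earlier
terms. Let $\mathcal A_j$ denote averaging over $x+[-r_j,r_j]^D$. By \eqref{sp}
and Minkowski's inequality, $(\mathcal A_je_j^2)^{1/2}\le\beta_j$ everywhere,
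with
\[
\beta_{j_0}=C\sqrt\eps,\qquad
\beta_j=C\eps r_j^{1-D/2}\quad(j>j_0).
\]
For $j_0-1\le j\le J$ define
\[
G_j=\mathcal A_j\cdots\mathcal A_{j_0}\Big[\big(\textstyle\sum_{i>j}e_i\big)^2\Big],
\]
with no averaging when $j=j_0-1$. For $j\ge j_0$ let
$\bar G_j=\mathcal A_jG_{j-1}$. The averages commute, so Minkowski's inequality
gives
\begin{equation}\label{mink}
\sqrt{G_j}\ge\sqrt{\bar G_j}-\beta_j,\qquad G_J\le C\eps^2n^{2-D}.
\end{equation}

\emph{Step 2: The iteration.} Let $W(u)=u(1-u)$ and $K_0=2\sqrt D$. Let $C_P$ be
the constant in the Poincar\'e inequality on a cube of half-side $r$: the mean
deviation of a Lipschitz function from its mean is at most $C_Pr$ times the mean
norm of its gradient. Put
\[
K^*=\max\{1,8C_PK_0\},\qquad\kappa_j=\beta_j\sqrt{K^*\eps r_j}.
\]
Then $\kappa_{j_0}\le C\sqrt\eps$, and
$\kappa_j=C\eps^{3/2}r_j^{(4-d)/2}$ for $j>j_0$. By \eqref{cond}, we may assume
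$\sum_j\kappa_j\le1/(16\pi)$. Define
\[
\chi_j(u)=\Big(1-\frac{\kappa_j}{\sqrt{W(u)}}\Big)_+^2,\qquad
\Phi_j(u)=\frac1{Z_j}\int_0^u\chi_j,
\]
where $\chi_j(0)=\chi_j(1)=0$ and $Z_j=\int_0^1\chi_j$. Since
$\int_0^1W^{-1/2}=\pi$, we have $1-2\pi\kappa_j\le Z_j\le1$. In particular
$\prod_jZ_j\ge7/8$.

The function $\chi_j$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$.
For $u\le1/2$ this gives $\Phi_j(u)\le\chi_j(u)u/Z_j$ and
$1-\Phi_j(u)\le(1-u)/Z_j$. By symmetry, for all $u\in[0,1]$,
\begin{equation}\label{well}
W(\Phi_j(u))\le Z_j^{-2}\chi_j(u)W(u)\le\tfrac43\chi_j(u)W(u).
\end{equation}
Now set
\[
U_{j_0-1}=\clip(\tfrac12+2t),\quad
\bar U_j=\mathcal A_jU_{j-1},\quad U_j=\Phi_j(\bar U_j).
\]
These functions are Lipschitz and take values in $[0,1]$.

\emph{Step 3: The invariant.} Let $K_j=K_0/\prod_{i=j_0}^jZ_i\le2K_0$. We show
by induction that, almost everywhere,
\begin{equation}\label{inv}
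\|\nabla U_j\|\le K_j\eps G_j,\qquad W(U_j)\le K^*\eps r_jG_j .
\end{equation}
For $j=j_0-1$, both left sides vanish almost everywhere outside $\{|t|<1/4\}$.
On that set $G_j\ge1$, $\|\nabla t\|\le\sqrt D\eps$ and $\eps r_j\ge1/2$, so
\eqref{inv} holds.

Assume \eqref{inv} for $j-1$. Averaging gives
$\|\nabla\bar U_j\|\le K_{j-1}\eps\bar G_j$. Moreover, $W(\bar U_j)$ equals
$\mathcal A_jW(U_{j-1})$ plus the variance of $U_{j-1}$ on the averaging cube.
The variance is at most the mean deviation, so the Poincar\'e inequality yields
\begin{equation}\label{half}
W(\bar U_j)\le\big(\tfrac12K^*+2C_PK_0\big)\eps r_j\bar G_j
\le\tfrac34K^*\eps r_j\bar G_j .
\end{equation}
Where $\chi_j(\bar U_j)>0$, this shows that
$\beta_j/\sqrt{\bar G_j}\le\kappa_j/\sqrt{W(\bar U_j)}$. Hence \eqref{mink}
implies, everywhere,
\[
\chi_j(\bar U_j)\,\bar G_j\le G_j .
\]
The chain rule now gives
\[
\|\nabla U_j\|=Z_j^{-1}\chi_j(\bar U_j)\|\nabla\bar U_j\|\le K_j\eps G_j ,
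\]
and \eqref{well} and \eqref{half} give $W(U_j)\le K^*\eps r_jG_j$. This closes
the induction.

\emph{Step 4: Conclusion.} By \eqref{mink} and \eqref{inv}, $U_J$ is Lipschitz
with constant $C\eps^3n^{2-D}$. Let $x^0=(n/8,n/2,\dots,n/2)$ and
$x^1=(3n/4,n/2,\dots,n/2)$. If $c_0$ is small, \eqref{cond} gives
\[
|U_J(x^0)-U_J(x^1)|\le C\eps^3n^{4-d}<1/2 .
\]
The value $U_J(x)$ is a fixed function of the $t_z$ with
$\|z-x\|_\infty\le n/32+1$. Near $x^0$ we have $|t_z-\sigma|\le\eps$, and each
$\Phi_j$ fixes $0$ and $1$. Thus $U_J(x^0)=(1+\sigma)/2$. It follows that
$\mathcal F=U_J(x^1)-1/2$ has sign $\sigma$, and it depends only on sites with
$z_1\ge n/2$. \qed

\end{document}
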